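\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}

\title{\bf The Euclidean Distance Degree of\\ Approximate Common Divisors in Equal Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Given $q\ge2$ generic polynomials of the same degree $n$, consider the problem of finding the nearest $q$ polynomials, in the Euclidean norm on coefficients, that have a common factor of degree $e$. We count its complex critical points for all $q,n,e$ by an explicit algebraic generating function. This answers the equal degree case of a question of Ottaviani, Spaenlehauer and Sturmfels on Sylvester matrices. For large $n$, the same numbers count the critical points in total least squares identification of a single-output linear system of order $\ell=n-e$. For fixed $q$ and $\ell$ the count is eventually a polynomial in $n$ of degree exactly $\ell$, while generic weights give degree $2\ell+1$ already for $q=2$. For systems with several outputs we prove the upper bound $O(n^\ell)$ on isolated critical points.
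\end{abstract}

\section{Introduction}

An {\em approximate common divisor} of real univariate polynomials $U_1,\dots,U_q$ of degree $n$ is found by solving the optimization problem
\begin{equation}\label{eq:gcd}
{\rm minimize}\quad \sum_{j=1}^q\|U_j-AB_j\|^2\qquad\text{subject to}\quad A\in S_e,\quad B_1,\dots,B_q\in S_\ell .
\end{equation}
Here $q\ge2$ and $e+\ell=n$. The space $S_k$ consists of the polynomials of degree at most $k$, and $\|\cdot\|^2$ is the sum of the squares of the coefficients. Many local methods have been designed for (\ref{eq:gcd}); see \cite{UM} for an overview. The algebraic complexity of a global solution is measured by the number of complex critical points for generic data. This is the {\em Euclidean distance degree} (ED degree) \cite{DHOST} of the variety
$$\mathcal G\,=\,\bigl\{(AB_1,\dots,AB_q)\,:\,A\in S_e,\ B\in S_\ell^q\bigr\}\,\subset\,S_n^q ,$$
taken with complex coefficients. We denote it by $E_q(e,\ell)$.

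The same number governs a structured low-rank approximation problem. Given $q$ time series $w_j=(w_{j,0},\dots,w_{j,n})$, let $\mathcal H(w)$ be the $(e+1)\times q(\ell+1)$ matrix obtained by placing the Hankel matrices $(w_{j,i+k})_{0\le i\le e,\,0\le k\le\ell}$ side by side. The problem
\begin{equation}\label{eq:tls}
{\rm minimize}\quad\sum_{j,i}(w_{j,i}-u_{j,i})^2\qquad\text{subject to}\quad\mathcal H(w)\text{ not having full rank}
\end{equation}
is dual to (\ref{eq:gcd}), a link that was exploited by Usevich and Markovsky \cite{UM}. If $e+1\ge q(\ell+1)$, the constraint says that the series are related by one linear difference equation of order at most $\ell$. Then (\ref{eq:tls}) is the {\em total least squares identification} \cite{RH} of a system with one output and $q-1$ inputs. If $e+1\le q(\ell+1)$, the constraint says that the series obey a common recurrence of order at most $e$.

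Ottaviani, Spaenlehauer and Sturmfels \cite[\S4]{OSS} studied two polynomials of arbitrary degrees. They proved that the ED degree for {\em generic} weights is that of a Segre variety, which in our setting is $\PP^e\times\PP^{2\ell+1}$. Shahverdi \cite{Sha} obtained a similar result for linear convolutional networks. The Euclidean norm is far from generic. For that norm, \cite{OSS} gives a table of computed values and leaves the general formula open. The topological theory of Aluffi and Harris \cite{AH} and of Maxim, Rodriguez and Wang \cite{MRW1,MRW2} expresses such a drop through the singularities of an isotropic hypersurface, but these singularities must then be determined case by case. Recently, Lagauw, Kayser and De Moor \cite{LKD} used the Thom--Porteous formula to count critical points in the neighboring problem of $H_2$ model reduction.

We determine all the numbers $E_q(e,\ell)$. Define power series in $x$ and $z$ by
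\begin{equation}\label{eq:defs}
v=\frac{-2z}{1+z},\qquad P=\sqrt{1+v^2+2v\,\frac{1+x^2}{1-x^2}},\qquad
C_1=0,\quad C_{k+1}=\frac{P-1+v^2}{P\,\bigl(2+(P+1)C_k\bigr)},
\end{equation}
where $P$ has constant term $1$. Our main result, Theorem \ref{thm:main}, is that for every $q\ge2$
\begin{equation}\label{eq:main}
\sum_{e,\ell\ge0}E_q(e,\ell)\,z^ex^\ell\,=\,\frac1{(1-x)(1+z)^2}
\left(\frac{1-z^q}{1-xz^q}\,-\,\frac{2v}{(1+x)v+(1-x)(1+PC_q)}\right).
\end{equation}

The proof follows the topological approach. The isotropic hypersurface has a large singular locus, which is in general reducible and itself singular. In Section 2 we find a local normal form at each of its points. In Section 3 we write the contribution of the singular locus in terms of unknown classes that depend only on $q$. We never compute these classes geometrically. They are determined by one identity between Euler characteristics, used for all $e$ and $\ell$ at once. Section 4 derives the growth of $E_q(e,\ell)$, proves a bound for systems with several outputs, and describes what remains open, including the case of unequal degrees.

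Here are two instances of the formula.

\begin{example}
Take two quartics, so $q=2$ and $n=4$. For common factors of degree $e=1,2,3,4$, generic weights give $30,219,284,18$ critical points. For the Euclidean norm, (\ref{eq:main}) gives $14,59,36,2$. These are the values computed in \cite{OSS}. For two sextics and a cubic common factor, (\ref{eq:main}) gives $588$. \hfill$\diamondsuit$
\end{example}

\begin{example}\label{ex:first}
The series $P$ and $C_q$ are even in $x$. At $x=0$, induction on $q$ shows that $1+v+PC_q=(1-z)^2/((1+z)(1-z^q))$. Hence
$$\sum_eE_q(e,0)z^e=\frac{1-z^q}{(1-z)^2},\qquad
\sum_eE_q(e,1)z^e=\frac{1-z^{2q}}{(1-z)^2}+\frac{4z(1-z^q)^2}{(1-z)^4}.$$
The first series says $E_q(e,0)=\min(e+1,q)$, the number of singular values in the Eckart--Young Theorem. The second gives the analogous count for first order systems:
$$E_q(e,1)\,=\,4q^2(e-q+1)+2q\qquad\text{for }e\ge2q-1 .$$
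Fitting a first order system with one input and one output to $100$ samples thus leads to $1556$ critical points. With generic weights there are more than ten million. \hfill$\diamondsuit$
\end{example}

\section{Toeplitz Forms}

From now on all coefficients are complex. We identify $S_k$ with the binary forms of degree $k$ in $(s,t)$ by setting $s=1$, and divisibility always refers to binary forms. Exchanging $s$ and $t$ is a ring automorphism $F\mapsto F^*$. Its eigenspaces in $S_k$ are denoted $S_k^+$ and $S_k^-$. The Euclidean inner product on $S_n$ extends to the bilinear form $\langle F,G\rangle=[t^n]\,FG^*$, where the bracket extracts a coefficient.

The {\em isotropic hypersurface} of (\ref{eq:gcd}) is
$$Z=\{Q=0\}\,\subset\,X=\PP(S_e)\times\PP(S_\ell^q),\qquad Q(A,B)=\sum_{j=1}^q\langle AB_j,AB_j\rangle .$$
Our metric is fixed, so we cannot appeal to Bertini's Theorem to control $Z$. All the transversality that we need comes from the following lemma.

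\begin{lemma}\label{lem:key}
Let $g\in S_r$ and $F\in S_n$ be nonzero, and suppose that $g^2$ divides $F$. Then $F$ is not orthogonal to $gS_{n-r}$.
\end{lemma}

\begin{proof}
This is clear for $r=0$. Let $r\ge1$ and $N=n+1$, and suppose $F\perp gS_{n-r}$. The number $\langle F,t^ig\rangle$ is the coefficient of $t^{i+r}$ in $Y=g^*F$. Hence there are $V,W\in S_{r-1}$ with
$$Y=s^NV+t^NW,\qquad Y^*=t^NV^*+s^NW^* .$$
Both forms are divisible by $gg^*$. The identities
$$V^*Y-WY^*=s^N(VV^*-WW^*),\qquad VY^*-W^*Y=t^N(VV^*-WW^*)$$
show that $gg^*$ divides $VV^*-WW^*$, which has degree $2r-2$. So $VV^*=WW^*$. Since $Y\neq0$, both $V$ and $W$ are nonzero.

Set $s=1$ and $\theta=t\,d/dt$. The rational function $\varphi=t^NW/V$ satisfies $\varphi(1/t)=1/\varphi(t)$, so $\theta\varphi/\varphi$ is invariant under $t\mapsto1/t$. The function $\theta\varphi/\varphi$ is regular at $t=0$, with value $\ord_0\varphi\ge N-r+1>0$. Therefore
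$$\Omega\,=\,VV^*\,\frac{\theta\varphi}{\varphi}\,=\,N\,VV^*+W^*\theta W-V^*\theta V$$
is a nonzero element of $S^+_{2r-2}$. Expanding the right-hand side verifies that
\begin{equation}\label{eq:wronski}
t^N\Omega\,=\,W^*\,\theta Y-Y^*\,\theta V .
\end{equation}

We claim that $\ord_p\Omega\ge\ord_p(gg^*)$ for all $p\in\PP^1$. If $p\ne0,\infty$ is a root of $g$, then $\ord_pY>\ord_p(gg^*)$ because $g^2g^*$ divides $Y$, and the claim follows from (\ref{eq:wronski}). At $p=0$ we have $\ord_0\Omega\ge\ord_0V=\ord_0Y\ge\ord_0(gg^*)$. The roots of $g^*$ and the point $\infty$ follow by symmetry, as $\Omega$ and $gg^*$ are fixed by $*$. Thus a form of degree $2r$ divides a nonzero form of degree $2r-2$, a contradiction.
\end{proof}

Let $\Lambda_\ell$ be the space of linear functionals on $S_{2\ell}$ that vanish on $S_{2\ell}^-$. It has coordinates $c_i=c(t^{\ell\pm i})$ for $0\le i\le\ell$. The bilinear form $(F,G)\mapsto c(FG^*)$ on $S_\ell$ has the symmetric Toeplitz matrix $T(c)=(c_{|i-j|})$. Each $A\in S_e$ defines $c_A\in\Lambda_\ell$ by $c_A(F)=[t^n]\,AA^*F$. Then $\langle AF,AG\rangle=c_A(FG^*)$, and so
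$$Q(A,B)=c_A(\beta(B)),\qquad\text{where}\quad\beta(B)=\sum_jB_jB_j^* .$$
We write $\kappa=\kappa(A)$ for the corank of $T(c_A)$.

We use two classical facts. First, every element of $S^+_{2k}$ has the form $DD^*$ with $D\in S_k$. Indeed, it is a product of $k$ linear combinations of $s^2+t^2$ and $st$, and each of these is $LL^*$ for a linear form $L$. Second, by Sylvester's Theorem \cite[\S1.3]{IK}, the apolar ideal of a nonzero functional $c\in\Lambda_\ell$ is generated by two forms of degrees $r$ and $2\ell+2-r$, where $r={\rm rank}\,T(c)$. So, if $\kappa\ge1$, there is $G_A\in S_{\ell+1-\kappa}$ such that
\begin{equation}\label{eq:apolar}
c_A(F\,S_{2\ell-k})=0\iff G_A\mid F\qquad\quad\text{for }F\in S_k,\ \ k\le\min(\ell+\kappa,2\ell).
\end{equation}
For $c_A=0$ this holds with $G_A=1$. In particular $\ker T(c_A)=G_AS_{\kappa-1}$. The form $G_A$ is unique up to scaling, so $G_A^*=\pm G_A$.

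\begin{lemma}\label{lem:trans}
Let $A\ne0$ and $\kappa(A)\ge1$. If $F\in S^+_{2\ell}$ is a nonzero multiple of $G_A^2$, then the function $A'\mapsto c_{A'}(F)$ has nonzero differential at $A$.
\end{lemma}

\begin{proof}
By the two facts, $F=DD^*$ with $0\ne D\in\ker T(c_A)$. The latter condition means $AD\perp AS_\ell$. Our function is $\langle A'D,A'D\rangle$, so a vanishing differential would mean $AD\perp DS_e$. Let $g=\gcd(A,D)$ have degree $r$. The coprime forms $A/g$ and $D/g$ generate all forms of degree at least $n-2r-1$, so $AS_\ell+DS_e=gS_{n-r}$. Since $g^2$ divides $AD$, this contradicts Lemma~\ref{lem:key}.
\end{proof}

The next lemma is the Schur algorithm for Toeplitz matrices (see \cite{KS}), run with parameters.

\begin{lemma}\label{lem:schur}
Let $T(c^\circ)$ have corank $\kappa$. Near $c^\circ$ there are holomorphic maps $c\mapsto M(c)\in{\rm GL}_{\ell+1}$ and $c\mapsto c'\in\Lambda_{\kappa-1}$ such that $M(c)^{\sf T}T(c)M(c)=I_{\ell+1-\kappa}\oplus T(c')$. In particular, $c'=0$ at $c=c^\circ$.
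\end{lemma}

\begin{proof}
We use induction on the rank, the case $c^\circ=0$ being trivial. The powers $(LL^*)^\ell$ span $S_{2\ell}^+$, so $c^\circ((LL^*)^\ell)\ne0$ for a general linear form $L$. Taking $L,L^*$ as new coordinates $s,t$, we get $c_0^\circ\ne0$. After scaling by a local square root of $c_0$ we may assume $c_0=1$.

Put $g(\xi)=\sum_{i=1}^\ell c_i\xi^{i-1}$ and $a=1+\xi g$. The entries of $T(c)$ are the coefficients of $\xi^i\zeta^j$ in $(a(\xi)+a(\zeta)-1)/(1-\xi\zeta)$. Subtracting $a(\xi)a(\zeta)$ and dividing by $\xi\zeta$, we see that the entries of the Schur complement of the upper left entry are the coefficients of $\xi^i\zeta^j$, for $i,j<\ell$, in
$$\frac{a(\xi)a(\zeta)-g(\xi)g(\zeta)}{1-\xi\zeta}\,=\,b(\xi)\,b(\zeta)\,\frac{f(\xi)+f(\zeta)}{1-\xi\zeta},
\qquad b=a\pm g,\quad f=\frac{a\mp g}{2b}.$$
The sign is chosen so that $b(0)=1\pm c_1$ is nonzero at $c^\circ$. The fraction on the right generates a symmetric Toeplitz matrix, and multiplication by $b$ is an invertible triangular matrix. So $T(c)$ is holomorphically congruent to the direct sum of $I_1$ and a symmetric Toeplitz matrix of size $\ell$. We apply the induction hypothesis to that matrix.
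\end{proof}

\begin{proposition}\label{prop:milnor}
A point $(A,B)\in X$ is a singular point of $Z$ if and only if $\beta(B)=0$ and all $B_j$ lie in $\ker T(c_A)$. At such a point the Milnor fiber $\Phi$ satisfies
$$\chi(\Phi)-1\,=\,-(-1)^{q(\ell+1-\kappa(A))}.$$
\end{proposition}

\begin{proof}
The derivatives of $Q$ with respect to $B$ vanish exactly when all $B_j$ lie in the kernel. In that case $G_A^2$ divides $\beta(B)$. By Lemma \ref{lem:trans}, the derivatives with respect to $A$ then vanish exactly when $\beta(B)=0$.

Apply Lemma \ref{lem:schur} at $c^\circ=c_A$. We claim that $A'\mapsto(c_{A'})'$ is a submersion at $A$. A nonzero linear function on $\Lambda_{\kappa-1}$ is evaluation at some $DD^*$ with $0\ne D\in S_{\kappa-1}$. Its pullback is $c_{A'}(D_{A'}D_{A'}^*)$, where $D_{A'}=M(c_{A'})(0,D)$. As $D_A$ lies in $\ker T(c_A)$, the variation of $D_{A'}$ does not contribute to the differential at $A$. That differential is therefore nonzero by Lemma \ref{lem:trans}, and the claim follows.

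The Milnor fiber may be computed on $S_e\times S_\ell^q$. By the claim, $c_0',\dots,c'_{\kappa-1}$ are part of a local coordinate system on $S_e$. We substitute $B_j=M\cdot(B_j'',B_j')$. Then $Q$ is the sum of the squares of the $q(\ell+1-\kappa)$ coordinates of $B''$ and of the function $f=c'(\beta(B'))$. At our point, $B''$ and $c'$ vanish and $f$ is critical. Since $f$ is linear in $c'$, rotating $c'$ trivializes the Milnor fibration of $f$, so its monodromy is the identity. By A'Campo's Theorem \cite{AC}, the monodromy at a critical point has Lefschetz number zero. Hence the Milnor fiber of $f$ has Euler characteristic $0$. Adding the square of a new variable suspends the Milnor fiber, and so it changes the sign of $\chi-1$.
\end{proof}

\section{Characteristic Classes}

We write $c_*$ for MacPherson's transformation from constructible functions to homology \cite{Mac}. It commutes with proper pushforward and with products \cite{Kwi}. It sends $\one_Y$ to $c(TY)$ when $Y$ is smooth and projective, and the degree of $c_*(f)$ is the Euler integral $\int f\,d\chi$. We also need the following three results, in which $H$ is a general hyperplane in $\PP^N$.
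\begin{itemize}
\item[(a)] The ED degree of the cone over an irreducible variety $V\subset\PP^N$ is $(-1)^{\dim V}$ times the Euler integral of its local Euler obstruction ${\rm Eu}_V$ over the complement of $H\cup\{\sum x_i^2=0\}$ \cite[Theorem 1.3]{MRW1}.
\item[(b)] For a constructible function $f$ on $\PP^N$ we have $\int_{\PP^N\setminus H}f\,d\chi=\int c_*(f)/(1+H)$ \cite{Alu}.
\item[(c)] Let $Z$ be a hypersurface in a smooth projective variety $X$. Let $m$ be the function that equals $\chi(\text{Milnor fiber})-1$ on $Z$ and $0$ elsewhere. Then $(1+[Z])\,c_*(\one_{X\setminus Z})=c(TX)+c_*(m)$ \cite{PP}.
\end{itemize}

Let $\mu:X\to\PP^N=\PP(S_n^q)$ be the multiplication map. We first move the problem from $\mathcal G$ to $X$.

\begin{proposition}\label{prop:euler}
For $q\ge2$ we have $E_q(e,\ell)=(-1)^{\dim X}\chi\bigl(X\setminus(Z\cup\mu^{-1}H)\bigr)$. If $e\ge1$, this is also the ED degree of (\ref{eq:tls}).
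\end{proposition}

\begin{proof}
For $e=0$ the map $\mu$ is an isomorphism and (a) applies directly. Let $e\ge1$. Then $\mu$ is finite, and it is birational onto $\PP\mathcal G\ne\PP^N$ because general $B_1,\dots,B_q$ are coprime. Consider
$$\Gamma\,=\,\bigl\{((A,B),w)\in X\times\PP^N\,:\,w\perp AS_\ell^q+S_eB\bigr\}.$$
Locally $\Gamma$ is cut out by $\dim X+1$ equations, so its components have dimension at least $N-1$. The locus in $X$ where $g=\gcd(A,B_1,\dots,B_q)$ has degree $r$ has codimension $qr$. On that locus, the kernel of $(\dot A,\dot B)\mapsto\dot AB+A\dot B$ is $(A/g,-B/g)\cdot S_r$, of dimension $r+1$. The part of $\Gamma$ over this locus thus has dimension $N-1-(q-1)r$. For $r=0$ it is a projective bundle. Since $q\ge2$, it follows that $\Gamma$ is irreducible and that its image in $\PP^N\times\PP^N$ is the conormal variety of $\PP\mathcal G$.

The characteristic cycle of $\mu_*\one_X$ is supported on the image of $\Gamma$; see \cite{Ken}. Hence $\mu_*\one_X$ is a multiple of ${\rm Eu}_{\PP\mathcal G}$. The multiple is $1$ by birationality, and the formula follows from (a).

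The matrix of the bilinear form $(A,B)\mapsto\langle w,AB\rangle$ is $\mathcal H(w)$. The equations of $\Gamma$ say that $A$ is in its left kernel and $B$ is in its right kernel. So the constraint in (\ref{eq:tls}) defines the dual variety of $\mathcal G$, which has the same ED degree by \cite[Theorem 5.2]{DHOST}.
\end{proof}

Let $a$ and $b$ be the hyperplane classes of the two factors of $X$, and put $\lambda=a+b$, so that $[Z]=2\lambda$. We abbreviate $\eta=(-1)^q$ and $\varepsilon=\eta^{\ell+1}$. Let $\nu$ be the function on $X$ that equals $\eta^{\kappa(A)}$ on ${\rm Sing}(Z)$ and $0$ elsewhere. For a parameter $\omega\ne0$ we define
\begin{equation}\label{eq:Delta}
\Delta(\omega)\,=\,\int_{\PP^e}(\eta^{\kappa}-\varepsilon)\,d\chi\,+\,\int_X\frac{c_*(\nu)-\varepsilon\,c(TX)}{\omega-\lambda}.
\end{equation}

\begin{lemma}\label{lem:two}
We have $\Delta(-1/2)=0$ and $\Delta(-1)=(-1)^eE_q(e,\ell)$.
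\end{lemma}

\begin{proof}
The complement of a projective quadric has Euler characteristic $1$ if the rank is odd, and $0$ if the rank is even. The fiber of $X\setminus Z$ over $A$ is such a complement, with rank $q(\ell+1-\kappa)$. Hence the first integral in (\ref{eq:Delta}) is $-2\varepsilon\chi(X\setminus Z)$. By (c) and Proposition \ref{prop:milnor}, the numerator in the second is $-\varepsilon(1+2\lambda)c_*(\one_{X\setminus Z})$. Adding the two gives
$$\Delta(\omega)\,=\,-\varepsilon\,(1+2\omega)\int_X\frac{c_*(\one_{X\setminus Z})}{\omega-\lambda}.$$
This vanishes at $\omega=-1/2$. For $\omega=-1$ we use (b), Proposition \ref{prop:euler}, and $(-1)^{\dim X}=-\varepsilon(-1)^e$.
\end{proof}

Our next goal is to separate the dependence of $\nu$ on $A$ from its dependence on $B$. Put $\Pi_k=\PP(S_k^+)\sqcup\PP(S_k^-)$. For $0\le j\le\ell$ we introduce
$$Y_j\,=\,\bigl\{(A,G)\in\PP^e\times\Pi_{\ell-j}\,:\,GS_j\subset\ker T(c_A)\bigr\}.$$
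By (\ref{eq:apolar}), the fiber of $Y_j$ over $A$ is $G_A\cdot\Pi_{\kappa-1-j}$ if $j<\kappa(A)$, and it is empty otherwise.

\begin{lemma}\label{lem:smooth}
Let $\PP^k$ be a component of $\Pi_{\ell-j}$. Then $Y_j\cap(\PP^e\times\PP^k)$ is a transversal, possibly empty, intersection of $k+j+1$ hypersurfaces of bidegree $(2,1)$.
\end{lemma}

\begin{proof}
Let $\PP^k=\PP(S^\pm_{\ell-j})$. The equations of $Y_j$ are $c_A(GF)=0$ for $F\in S_{\ell+j}$. They are trivial for $F\in S^\mp_{\ell+j}$, and $S^\pm_{\ell+j}$ has dimension $k+j+1$. Suppose that the equation of some nonzero $F\in S^\pm_{\ell+j}$ has zero differential at $(A,G)\in Y_j$. Differentiating in $G$ gives $c_A(FS_{\ell-j})=0$. Since $j<\kappa$, we obtain $G_A\mid F$ from (\ref{eq:apolar}). So $GF\in S_{2\ell}^+$ is a nonzero multiple of $G_A^2$. By Lemma \ref{lem:trans} the differential in $A$ is nonzero, a contradiction.
\end{proof}

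\begin{proposition}\label{prop:universal}
There are polynomials $f_j(\omega)$ in $1/\omega$, of degree at most $q(j+1)$ and depending only on $q$ and $j$, such that $\Delta(\omega)=[a^e]\,(1+a)^{e+1}D_\ell(a,\omega)$ for all $e$ and $\ell$. Here
\begin{equation}\label{eq:D}
D_\ell\,=\,1-\rho(\omega-a)^{\ell+1}+\sum_{j=0}^\ell\ \sum_{\PP^k\subset\Pi_{\ell-j}}[h^k]\,(1+h)^{k+1}\Bigl(\frac{2a+h}{1+2a+h}\Bigr)^{k+j+1}f_j(\omega-a-h),
\end{equation}
the inner sum is over the components of $\Pi_{\ell-j}$, and $\rho(\omega)=(-1-1/\omega)^q$.
\end{proposition}

\begin{proof}
We define constructible functions $\zeta_j$ on $\PP(S_j^q)$ and integers $\alpha_j$ by requiring, for all $k\ge0$,
\begin{equation}\label{eq:recursion}
\sum_{j=0}^k{\rm mult}_*\bigl(\one_{\Pi_{k-j}}\times\zeta_j\bigr)=\eta^{k+1}\one_{\{\beta=0\}}\ \text{ on }\PP(S_k^q),
\qquad 1+\sum_{j=0}^k\alpha_j\,\chi(\Pi_{k-j})=\eta^{k+1}.
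\end{equation}
Here ${\rm mult}(G,B)=GB$. Since $\Pi_0$ is a point, these recursions have unique solutions. Let $\pi_j:Y_j\times\PP(S_j^q)\to X$ send $(A,G,B)$ to $(A,GB)$. We apply (\ref{eq:recursion}) over each $A$ with $k=\kappa(A)-1$. The description of the fibers of $Y_j$, together with Proposition \ref{prop:milnor}, gives
$$\nu=\sum_{j=0}^\ell(\pi_j)_*\bigl(\one_{Y_j}\times\zeta_j\bigr),\qquad\int_{\PP^e}\eta^\kappa\,d\chi=e+1+\sum_{j=0}^\ell\alpha_j\,\chi(Y_j).$$

Let $h$ and $b_j$ be the hyperplane classes on $\Pi_{\ell-j}$ and $\PP(S_j^q)$, so that $\pi_j^*\lambda=a+h+b_j$. Put $f_j(\omega)=\alpha_j+\int c_*(\zeta_j)/(\omega-b_j)$. The terms of (\ref{eq:Delta}) that do not involve $\varepsilon$ add up to
$$e+1+\sum_{j=0}^\ell\int_{Y_j}c(TY_j)\,f_j(\omega-a-h).$$
By Lemma \ref{lem:smooth} and adjunction, this accounts for the term $1$ and the double sum in (\ref{eq:D}). The terms involving $\varepsilon$ give $-\rho(\omega-a)^{\ell+1}$, by the identity $1+[b^{m-1}]\,(1+b)^m/(u-b)=(1+1/u)^m$ with $m=q(\ell+1)$ and $u=\omega-a$.
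\end{proof}

The functions $f_j$ are so far unknown. The first equation in Lemma \ref{lem:two} determines them, and the second then yields the ED degree.

\begin{theorem}\label{thm:main}
For all $q\ge2$ and $e,\ell\ge0$, the ED degree $E_q(e,\ell)$ of the approximate common divisor problem (\ref{eq:gcd}) is the coefficient of $z^ex^\ell$ on the right-hand side of (\ref{eq:main}). For $e\ge1$ it is also the ED degree of the Hankel problem (\ref{eq:tls}).
\end{theorem}

\begin{proof}
The last assertion is part of Proposition \ref{prop:euler}. We use Lagrange inversion in the form
\begin{equation}\label{eq:lagrange}
\sum_{k\ge0}\xi^k\,[h^k]\,\phi(h)^k\psi(h)\,=\,\frac{\psi(h)}{1-\xi\phi'(h)},\qquad\text{where }h=\xi\phi(h)\text{ on the right.}
\end{equation}

{\em Step 1: summing over $\ell$.} Put $v=2a$ and $\vartheta=(v+h)/(1+v+h)$. We work in $\Q(v)[[x]]$. The space $\PP^k$ occurs as a component once in $\Pi_{2k}$, twice in $\Pi_{2k+1}$, and once in $\Pi_{2k+2}$. If we multiply the double sum in (\ref{eq:D}) by $x^{\ell+1}$ and sum over $\ell$, we therefore get
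$$(1+x)^2\sum_kx^{2k}\,[h^k]\,\bigl((1+h)\vartheta\bigr)^k\,(1+h)\sum_j(x\vartheta)^{j+1}f_j(\omega-a-h).$$
Apply (\ref{eq:lagrange}) with $\xi=x^2$ and $\phi=(1+h)\vartheta$. Let $h$ now denote the solution of $h=x^2(1+h)\vartheta$, and put $y=x\vartheta$ and $P=1+v+2h$. Then
$$h=\frac{xy}{1-xy},\qquad v+h=\frac y{x-y},\qquad
1-x^2\phi'=1-xy-\frac{(x-y)^2}{1-xy}=\frac{(1-x^2)(1-y^2)}{1-xy}.$$
With $\mathcal F(y,p)=(1-y^2)^{-1}\sum_jf_j(-p/2)\,y^{j+1}$ and $\rho=\rho(\omega-a)$, this gives
\begin{equation}\label{eq:sumD}
\sum_\ell D_\ell(a,\omega)\,x^{\ell+1}\,=\,\frac{x(1-\rho)}{(1-x)(1-x\rho)}\,+\,\frac{1+x}{1-x}\,\mathcal F(y,\,P-1-2\omega).
\end{equation}
Set $d=(y+1/y)-(x+1/x)=(x-y)(1-xy)/(xy)$. The formulas for $h$ and $v+h$ imply
\begin{equation}\label{eq:d}
d\cdot v=1/x-x,\qquad d\cdot P=1/y-y .
\end{equation}
Squaring these relations, we find
\begin{equation}\label{eq:Pv}
P^2=1+v^2+2v\,\frac{1+x^2}{1-x^2},\qquad v^2-1=P\,\tau(y,P),\quad\text{where }\ \tau(y,p)=p-2\,\frac{1+y^2}{1-y^2}.
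\end{equation}

{\em Step 2: finding $\mathcal F$.} The function $D_\ell$ does not depend on $e$, and $\Delta(-1/2)=0$ for every $e$. By induction on $e$, all Taylor coefficients of $D_\ell(a,-1/2)$ at $a=0$ vanish. So
\begin{equation}\label{eq:vanish}
D_\ell(a,-1/2)=0\qquad\text{for all }\ell .
\end{equation}
For $\omega=-1/2$ we have $\rho=((1-v)/(1+v))^q$. The quantity $K_q=v(1+\rho)/(1-\rho)$ satisfies $K_1=1$ and $K_{q+1}=(K_q+v^2)/(K_q+1)$. Hence $K_q=1+\sigma k_q(\sigma)$ with $\sigma=v^2-1$, where
$$k_1(\sigma)=0,\qquad k_{q+1}(\sigma)=\frac1{2+\sigma k_q(\sigma)}.$$
From (\ref{eq:sumD}), (\ref{eq:d}) and (\ref{eq:vanish}) we obtain
$$\mathcal F(y,P)\,=\,\frac{x(\rho-1)}{(1+x)(1-x\rho)}\,=\,\frac{-2}{x+1/x+2+d\cdot K_q}\,=\,\frac{-2}{y+1/y+2+d\cdot\sigma k_q(\sigma)}.$$
By (\ref{eq:d}) and (\ref{eq:Pv}), this is the case $p=P$ of the identity
\begin{equation}\label{eq:F}
\mathcal F(y,p)\,=\,\frac{-2}{y+1/y+2+(1/y-y)\,\tau\,k_q(p\tau)},\qquad\tau=\tau(y,p).
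\end{equation}
Both sides of (\ref{eq:F}) lie in $\Q(p)[[y]]$. The substitution $p=P=1+v+O(x^2)$, $y=xv/(1+v)+O(x^3)$ maps this ring injectively into $\Q(v)[[x]]$. So (\ref{eq:F}) holds identically in $y$ and $p$.

{\em Step 3: evaluating at $\omega=-1$.} Now $p=P+1$, and (\ref{eq:Pv}) gives $\tau(y,P+1)=(P-1+v^2)/P$. With this value, $\tau k_q(p\tau)$ obeys the recursion for $C_q$ in (\ref{eq:defs}). Therefore
$$\mathcal F(y,P+1)\,=\,\frac{-2}{x+1/x+2+d\cdot(1+PC_q)}\,=\,\frac x{1+x}\cdot\frac{-2v}{(1+x)v+(1-x)(1+PC_q)}.$$
Finally, Lemma \ref{lem:two}, Proposition \ref{prop:universal} and (\ref{eq:lagrange}) with $\phi=1+a$ and $\xi=-z$ yield
\begin{equation}\label{eq:sume}
\sum_eE_q(e,\ell)\,z^e\,=\,\frac{D_\ell(a,-1)}{(1+z)^2}\qquad\text{at }\ a=\frac{-z}{1+z}.
\end{equation}
At this value of $a$ we have $v=-2z/(1+z)$ and $\rho(-1-a)=z^q$. Substituting into (\ref{eq:sumD}) and dividing by $x$ gives (\ref{eq:main}).
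\end{proof}

\section{Sylvester Matrices and Linear Systems}

For $q=2$, the variety $\mathcal G$ is the locus where the Sylvester matrix ${\rm Syl}_{\ell+1}$ of \cite[\S4]{OSS} drops rank. Table \ref{tab} lists some coefficients of (\ref{eq:main}) in this case. The nine bold entries are the values for equal degrees that were computed in \cite{OSS}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\ell\backslash e$&1&2&3&4&5&6\\
\hline\hline
0&2&{\bf 2}&{\bf 2}&{\bf 2}&2&2\\
1&{\bf 6}&{\bf 19}&{\bf 36}&52&68&84\\
2&{\bf 10}&{\bf 59}&200&477&902&1470\\
3&{\bf 14}&115&588&2101&5706&12663\\
\hline
\end{tabular}
\caption{ED degrees for two polynomials of degree $e+\ell$ with a common factor of degree $e$.}\label{tab}
\end{table}

In system identification, $q$ and $\ell$ are small and the number $n+1$ of samples is large. For generic weights, the ED degree of $\PP^e\times\PP^m$ is $(-1)^{e+m}\int c(T)/((1+\lambda)(1+2\lambda))$. By (\ref{eq:lagrange}) this is the coefficient of $z^ex^m$ in $1/((1-xz)(1-x-z-3xz))$, which grows like $e^m$. For one input and one output, $m=2\ell+1$ is the number of parameters of the model. For the Euclidean norm the exponent is the order of the system, whatever the number of inputs.

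\begin{corollary}\label{cor:growth}
Fix $q\ge2$ and $\ell\geq 0$. For $e\ge q(\ell+1)-1$, the number $E_q(e,\ell)$ is a polynomial in $e$ of degree exactly $\ell$. Its leading coefficient is $\gamma_\ell/\ell!$, where
$$\sum_\ell\gamma_\ell\,\xi^\ell=\frac1{1-4\xi-Sg_q},\qquad S=\sqrt{1-16\xi^2},\qquad g_1=0,\quad g_{k+1}=\frac{2/S-1}{2-g_k}.$$
\end{corollary}

\begin{proof}
By (\ref{eq:D}), the rational function $D_\ell(a,-1)$ has finite poles only at $a=-1/2$ and $a=-1$, the latter of order at most $q(\ell+1)$. Subtracting (\ref{eq:vanish}) term by term shows that it is $O(a^{-2})$ as $a\to\infty$. So the only possible finite pole of (\ref{eq:sume}) is $z=1$, and its degree at $z=\infty$ is at most $q(\ell+1)-2$. This proves polynomiality in the stated range.

Substitute $x=(1-z)\xi$ and let $z\to1$ in each coefficient of $\xi$. Then $P/(1-z)\to S/2$ and $C_k\to-g_k$. No denominator vanishes here, because $g_k$ has constant term $(k-1)/k$. It follows that $1-z$ times (\ref{eq:main}) tends to $1/(1-4\xi-Sg_q)$. Thus $(1-z)^{\ell+1}$ times (\ref{eq:sume}) tends to $\gamma_\ell$. The series $2/S-1$ and $2-S$ have nonnegative coefficients. By induction so do all $g_k$, and so does $Sg_q=(2-S)/(2-g_{q-1})$. Hence $\gamma_\ell>0$.
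\end{proof}

For instance, $E_2(e,2)=72e^2-224e+222$ for $e\ge5$.

The upper bound implied by Corollary \ref{cor:growth} extends to any number $p\le q$ of outputs. Such a system is given by $p$ difference equations $R=(R_1,\dots,R_p)$ with $R_k\in S_{\ell_k}^q$, and its order is at most $\ell=\ell_1+\dots+\ell_p$. Its trajectories are the vectors in $S_n^q$ orthogonal to all $t^iR_k$ with $0\le i\le n-\ell_k$. Let $G(R)$ be the Gram matrix of the vectors $t^iR_k$, and let $b(R)$ list their inner products with the data $u$. The squared distance from $u$ to the space of trajectories is the {\em misfit} $f_u=b^{\sf T}G^{-1}b$. One usually normalizes $R$ by restricting it to an affine subspace $\mathcal A$.

\begin{theorem}\label{thm:mimo}
Fix $q$, $\ell_1,\dots,\ell_p$ and $\mathcal A$. The number of isolated complex critical points of $f_u$ on $\{R\in\mathcal A:\det G(R)\ne0\}$ is $O(n^\ell)$ as $n\to\infty$, uniformly in $u$.
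\end{theorem}

\begin{proof}
Let $\Psi(t)$ be the $p\times p$ matrix with entries $R_k(1/t)\cdot R_l(t)$. Its determinant $\delta(t)$ is a Laurent polynomial of degree at most $\ell$ with $\delta(1/t)=\delta(t)$, so it lies in a vector space of dimension $\ell+1$. If $\delta=0$, then $\Psi$ has a polynomial kernel vector of bounded degree, and $G(R)$ is singular for large $n$. We may thus assume $\delta\ne0$ at each of the finitely many points to be counted. Choose $\gamma\in\C^*$ and a linear form $L$ such that, at all these points, $L(\delta)\ne0$ and $\delta(\zeta)\ne0$ whenever $\zeta^{n+1}=\gamma$.

Consider the matrix with the $p\times p$ blocks $\frac1{n+1}\sum_\zeta\zeta^{j-i}\Psi(\zeta)$ for $0\le i,j\le n$. Deleting a set $J$ of $\ell$ rows and the corresponding columns leaves $G$. The inverse $W$ of the full matrix has the blocks
$$\frac1{n+1}\sum_\zeta\zeta^{j-i}\,\frac{{\rm adj}\,\Psi(\zeta)}{\delta(\zeta)} .$$
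If $I$ is the complement of $J$, then $G^{-1}=W_{II}-W_{IJ}W_{JJ}^{-1}W_{JI}$. We regard the coefficients of $\delta$ as independent variables in these formulas. Since $W_{JJ}$ has fixed size, $f_u$ becomes a rational function $F(R,\delta)$ whose numerator and denominator have degree $O(1)$ in $R$ and $O(n)$ in $\delta$. The denominator is nonzero at our points, and $F$ is homogeneous of degree $-1$ in $\delta$.

Hence $f_u=F(R,\delta')/L(\delta(R))$, where $\delta'=\delta/L(\delta)$ lies in an affine space of dimension $\ell$. By the chain rule, the critical equations become $\dim\mathcal A$ polynomial equations of bidegree $(O(1),O(n))$ in $(R,\delta')$. We add the $\ell$ equations $L(\delta(R))\,\delta'=\delta(R)$, of bidegree at most $(2p,1)$. Our points give isolated solutions of this system on $\mathcal A\times\C^\ell$. Its bihomogeneous B\'ezout number is $O(n^\ell)$.
\end{proof}

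\begin{remark}
For a single time series the Euclidean norm causes no drop. The conormal variety of the sequences of length $n+1$ and Hankel rank at most $r\le n/2$ consists of pairs $(w,F)$ with $w\perp gS_{n-r}$ and $g^2\mid F$ for some $g\in\PP(S_r)$. By Lemma \ref{lem:key} it misses the diagonal. By \cite[Theorem~5.4]{DHOST} the ED degree is then the generic one, as was observed in \cite[\S4]{OSS}.
\end{remark}

We have not found the exact count for several outputs, nor treated the rotation invariant weights of \cite{OSS}. The case of unequal degrees also remains open, and there the answer must involve arithmetic. For polynomials $U_1,U_2$ of degrees $m,n$ and one common root $\alpha$, the squared distance is, as in \cite{KL},
$$\frac{U_1(\alpha)^2}{1+\alpha^2+\dots+\alpha^{2m}}+\frac{U_2(\alpha)^2}{1+\alpha^2+\dots+\alpha^{2n}} .$$
For generic data this function has $2(m+n+1-g)$ simple poles, where $g=\gcd(m+1,n+1)$. By the Riemann--Hurwitz formula it has $4(m+n-g)+2$ critical points, in agreement with the table in \cite{OSS}. For common factors of higher degree, one would have to understand how the determinants of $T(c_A)$ for two different sizes intersect.

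\end{document}
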